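# Cascaded Hebbians are minimax optimal: the exact cost of cascading

Claude

*Autonomous unpublished manuscript*

## Abstract

Szepesvári (1996) proved that a Hebbian layer driven by a convergent forward algorithm inherits the slower of the two convergence rates, up to a constant. We replace this order estimate by an exact optimality theorem for the mean-square error. For any number of layers, any Lipschitz coupling between them and any sequence of forward errors, an explicit recursion gives the smallest worst-case error that any learning algorithm can have. Hebbian learning with suitable gains attains it in every layer and at every time. For a chain of $N$ non-expansive layers with noise level $\sigma$, the optimal error is asymptotically $N\sigma/\sqrt t$. We also find the exact minimax constant of the cumulative error when the layers receive independent data. It is never below $2/\pi$ times the previous constant, and $2/\pi$ is sharp. The results are applied to nested least-squares problems.

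## 1 Introduction

In hybrid learning, different layers of a network are trained at the same time by different rules (Moody and Darken, 1989, Michaels, 1995). In the simplest case a forward algorithm produces weights $u_t\to u_*$, and a second layer learns from samples $z_t$ by the Hebbian rule

$$v_{t+1}=(1-\alpha_t)v_t+\alpha_tF(z_t,u_t).$$

Szepesvári (1996) derived from a general perturbation theorem that, if $F$ is Lipschitz at $u_*$, the error of $v_t$ has order $\max(t^{-1/2},\|u_t-u_*\|)$ for polynomial forward rates. The constant in this estimate matters in deep cascades. With gains $1/t$ the estimate doubles the inherited error, so for $N$ non-expansive layers it gives $(2^N-1)\sigma/\sqrt t$. We determine how much loss is unavoidable, and whether an algorithm with unlimited memory could do better than the Hebbian rule.

Later work has extended the order estimate considerably. Mean-square rates $\mathcal O(1/t)$ for several coupled sequences were obtained by Shen and Chen (2022), Huang et al. (2024) and Zeng and Doan (2024). Sarkar and Aggarwal (2026) give sharp exponents for two time scales, Chandak (2026) treats arbitrary norms, and Er et al. (2025) weaken the contraction hypothesis. For a single contraction, Mou et al. (2022) and Shehu (2026) give optimality results that leave the constants undetermined.

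Two classical results do have exact constants. Dvoretzky (1956) optimised the gains of a single Robbins–Monro recursion by a one-step mean-square argument, which our upper bound extends. Polyak and Juditsky (1992) showed that averaging is asymptotically efficient for time-invariant problems that are smooth at the solution. Our main theorem is exact at finite times, needs no differentiability, covers networks with arbitrary forward errors, and compares with all algorithms. To our knowledge, neither it nor the constant for independent layers was known.

Several tools are borrowed. High-dimensional Gaussian priors are used as by Pinsker (1980), and our first hard problem is built around a Kalman filter. The constant for independent layers combines water-filling (Shannon, 1949) with Szegő's prediction formula, as in robust prediction theory (Vastola and Poor, 1984). The relation between averaging and the shift operator is due to Brown et al. (1965).

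Section 2 states and discusses the results, Section 3 gives an application, and the Appendix contains the proofs of the theorems.

## 2 Results

Let $H$ be a separable real Hilbert space and write $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$. There are $N$ layers, with unknown targets $v_*^1,\dots,v_*^N\in H$. Superscripts denote layers, and inequalities in $\mathbf R^N$ are componentwise.

In round $t=0,1,\dots$ a *learner* submits weights $q_t\in H^N$ and receives responses $F_t\in H^N$. Both $q_t$ and the learner's estimate $x_t$ of $v_*$ may be arbitrary measurable functions of $F_0,\dots,F_{t-1}$ and an independent random seed.

A *problem* consists of the targets and a rule generating the responses. Fix non-negative $N\times N$ matrices $\Gamma,\Lambda$ and vectors $e_0>0$, $\sigma_t>0$, $\delta_t\ge0$. We call a problem *admissible* if the following holds for every learner. There are a filtration $(\mathcal F_t)$ and a decomposition $F_t=m_t+\xi_t$ such that the seed, $F_0,\dots,F_{t-1}$ and $m_t$ are $\mathcal F_t$-measurable, $\mathbb E[\xi_t\mid\mathcal F_t]=0$, and

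$$\|v_*^j\|\le e_0^j,\tag{1}$$

$$\|m_t^j-v_*^j\|_2\le\delta_t^j+\sum_i\Gamma_{ji}\|q_t^i-v_*^i\|_2,\tag{2}$$

$$\|\xi_t^j\|_2\le\sigma_t^j+\sum_i\Lambda_{ji}\|q_t^i-v_*^i\|_2.\tag{3}$$

The matrix $\Gamma$ holds the Lipschitz indices between layers, and feedback is allowed. The vector $\delta_t$ bounds the effect of forward algorithms outside the learner's control. Conditions of this type are standard in stochastic approximation (Singh et al., 2000).

For example, take the cascade of the Introduction with i.i.d. samples and with $u_t$ computed from earlier samples. Suppose $\|F(z,u)-F(z,u_*)\|_2\le K\|u-u_*\|$. Then (2) and (3) hold with $N=1$, $\Gamma=\Lambda=0$, $\delta_t=K\|u_t-u_*\|_2$ and $\sigma_t=\sigma+\delta_t$, where $v_*$ and $\sigma^2$ are the mean and variance of $F(z,u_*)$.

The *Hebbian learner* uses $q_t=x_t=v_t$, where

$$v_0=0,\qquad v_{t+1}^j=(1-\alpha_t^j)v_t^j+\alpha_t^jF_t^j.\tag{4}$$

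For $e,b\ge0$ and $s>0$ put

$$\Psi(e,b,s)=\min_{0\le\alpha\le1}\sqrt{((1-\alpha)e+\alpha b)^2+\alpha^2s^2}.$$

The minimum is attained at

$$\alpha(e,b,s)=\min\left\{1,\frac{e(e-b)_+}{(e-b)^2+s^2}\right\}.$$

Starting from $e_0$, define

$$b_t=\delta_t+\Gamma e_t,\qquad s_t=\sigma_t+\Lambda e_t,\qquad e_{t+1}^j=\Psi(e_t^j,b_t^j,s_t^j).\tag{5}$$

**THEOREM 2.1**

1. *With the gains $\alpha_t^j=\alpha(e_t^j,b_t^j,s_t^j)$, the Hebbian learner satisfies $\|v_t^j-v_*^j\|_2\le e_t^j$ for all $j$ and $t$ on every admissible problem.*

2. *Let $\dim H=\infty$. For every learner, every $T$ and every $\eta>0$ there is an admissible problem on which*
$$\mathbb P\left(\|x_t^j-v_*^j\|\ge(1-\eta)e_t^j\ \text{ for all } j \text{ and all } t\le T\right)\ge1-\eta.$$

*Consequently, if $\dim H=\infty$, then for all $j$ and $t$*

$$\inf_{\text{learners}}\ \sup_{\text{admissible problems}}\|x_t^j-v_*^j\|_2=e_t^j.$$

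Thus a single Hebbian learner is optimal for all layers and all horizons at once. In part 2 a finite dimension suffices, depending only on $T$, $\eta$ and the data in (1)–(3).

The next theorem solves (5) asymptotically.

**THEOREM 2.2** *Assume that $\Gamma$ has spectral radius less than one and that $\sigma_t\to\sigma>0$.*

1. *$e_t\to0$ if and only if $\liminf_t\delta_t^j=0$ for every $j$.*

2. *If $t^\beta\delta_t\to\kappa$ with $0<\beta<1/2$, then $t^\beta e_t\to(I-\Gamma)^{-1}\kappa$.*

3. *If $\sqrt t\,\delta_t\to\kappa\ge0$, then*
$$\sqrt t\,e_t\to c:=(I-\Gamma)^{-1}(\sigma+\kappa).$$
*Moreover, $\limsup_t\sqrt t\,\|v_t^j-v_*^j\|_2\le c_j$, uniformly over admissible problems, for the gains*
$$\alpha_t^j=\min\left\{1,\frac{c_j}{\sigma_j(t+1)}\right\}.\tag{6}$$

4. *There is a family of problems with $H=\mathbf R$, i.i.d. samples and time-invariant affine responses, admissible for $\sigma_t=\sigma$ and $\delta_t=\kappa/\sqrt{\max(t,1)}$, on which*
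$$\liminf_t\sqrt t\,\sup\|x_t^j-v_*^j\|_2\ge c_j$$
*for every estimator, including those that store all samples and process them off-line.*

For the cascade of the Introduction with $\|u_t-u_*\|_2\sim k/\sqrt t$, the optimal error is $(\sigma+Kk+o(1))/\sqrt t$. The two sources of error add, each with coefficient one. For a chain of $N$ non-expansive layers with equal noise and no outside forward error, $c_j=j\sigma$. Layer $j$ should then use the gain $\min\{1,j/(t+1)\}$, which does not depend on $\sigma$.

In part 4 all layers see the same noise. With independent noise one might hope to replace $N$ by $\sqrt N$, as is possible when the layers are known to be translations. Lipschitz bounds alone do not allow this.

Call a problem an *independent chain* if (1) holds and $F_t^j=f_t^j(z_t^j,q_t^{j-1})$, where the maps $f_t^j$ are deterministic, the samples $z_t^j$ are all independent, and for every $q$

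$$\|\mathbb Ef_t^j(z_t^j,q)-v_*^j\|\le K_j\|q-v_*^{j-1}\|,\qquad \|f_t^j(z_t^j,q)-\mathbb Ef_t^j(z_t^j,q)\|_2\le\sigma_j.$$

The first layer has no input, and $K_1=0$. The constants of Theorem 2.2 are now given by $c_0=0$ and $c_j=K_jc_{j-1}+\sigma_j$.

Let $\mathcal M$ denote the mean over the unit circle $|\omega|=1$. For $P\ge0$ and $\sigma>0$ put $n(\omega)=\sigma^2/|1-\omega|^2$. Let $\nu\ge\sigma^2/4$ be the unique solution of $\mathcal M[(\nu-n)_+]=P$, and set

$$G(P,\sigma)=\exp\mathcal M[\log\max(\nu,n)].$$

**THEOREM 2.3** *Let $\dim H=\infty$, $C_0=0$ and $C_j=G(K_j^2C_{j-1}^2,\sigma_j)^{1/2}$. Then*

$$\lim_{T\to\infty}\frac1{\log T}\ \inf_{\text{learners}}\ \sup_{\text{independent chains}}\ \sum_{t=1}^T\|x_t^N-v_*^N\|_2^2=C_N^2.$$

*For every choice of the $K_j$ and $\sigma_j$,*

$$\frac2\pi\,c_N\le C_N\le c_N.$$

*If $K_2=K_3=\dots=1$ and the $\sigma_j$ are equal, then $C_N/c_N\to2/\pi$ as $N\to\infty$.*

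Linear growth with depth is therefore unavoidable even with independent data. The proof shows that $C_N$ is approached by learners of finite memory, in which each layer outputs a fixed linear combination of repeated Hebbian averages.

These theorems concern mean-square error in Hilbert spaces under martingale noise. We do not claim exact constants for the other norms and dependence structures allowed by Szepesvári (1996). The hard problems for Theorems 2.1 and 2.3 are high-dimensional, and their maps vary with time, as the maps in his general theorem may. In Theorem 2.1 they also depend on past noise. Theorem 2.2(4) needs none of these features. We do not determine the constant for independent chains with time-invariant maps.

## 3 Application: nested LMS minimisation by Hebbian learning

The architecture of Michaels (1995) uses the fact that Hebbian learning solves a least-mean-squares (LMS) problem once the inputs are decorrelated. We consider $N$ such problems, where the target of each depends on the solution of the preceding one.

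### 3.1 Preliminaries

Let $z_0,z_1,\dots$ be independent copies of $z$. Layer $j$ has features $\phi_j(z)\in\mathbf R^d$ with $\mathbb E[\phi_j\phi_j^T]=I$, and a target function $\psi_j(z,y)$. We assume that $|\psi_j|\le M$, that $\psi_j$ is 1-Lipschitz in $y$, and that $\psi_1$ does not depend on $y$. The LMS solutions are

$$v_*^j=\mathbb E\left[\phi_j(z)\,\psi_j\big(z,\langle v_*^{j-1},\phi_{j-1}(z)\rangle\big)\right].$$

An example is regression for optimal stopping (Tsitsiklis and Van Roy, 2001). There $z$ is a simulated path, the layers run backwards in time, and $\psi_j$ is the larger of the payoff and the clipped continuation value $y$. This function is not differentiable.

### 3.2 An algorithm with depth-dependent gains

**Algorithm 1.** Start with $v_0=0$. For $t=0,1,2,\dots$:

1. Draw one sample $z_t$, shared by all layers.
2. For each $j$ compute $F_t^j=\phi_j(z_t)\,\psi_j\big(z_t,\langle v_t^{j-1},\phi_{j-1}(z_t)\rangle\big)$.
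3. Update each layer by (4) with $\alpha_t^j=\min\{1,j/(t+1)\}$.

### 3.3 Convergence properties

**COROLLARY 3.1** *For all $j$ and all $t\ge1$, Algorithm 1 satisfies $\|v_t^j-v_*^j\|_2\le jM\sqrt{d/t}$.*

*Proof.* Bessel's inequality gives $\|\mathbb E[\phi_jX]\|\le\|X\|_2$ for every real random variable $X$. Hence (1) holds with $e_0^j=M$, and (2) holds with $\delta_t=0$, $\Gamma_{j,j-1}=1$ and all other entries of $\Gamma$ zero. Condition (3) holds with $\Lambda=0$ and $\sigma=M\sqrt d$.

We show by induction on $t$ that the bounds of Lemma A.1 satisfy $r_t^j\le j\sigma/\sqrt{\max(t,j)}$. This is clear for $t=0$. If $t+1\le j$, the gain is one, so $(r_{t+1}^j)^2\le(j-1)\sigma^2+\sigma^2$. If $t\ge j$, apply identity (7) below with $c=j\sigma$. $\square$

## Appendix

We prove Theorem 2.1 through three lemmas, then Theorem 2.2, and finally Theorem 2.3.

The function $\Psi$ is continuous, homogeneous of degree one and non-decreasing in each variable. It satisfies $\min(e,b)\le\Psi\le e$, with $\Psi<e$ if $b<e$ and $\Psi>0$ if $e>0$. In particular, $e_t$ is positive and non-increasing. For scalars $c\ge\sigma>0$ and $t>0$ with $t+1\ge c/\sigma$, substitution gives

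$$\Psi\left(\frac c{\sqrt t},\frac{c-\sigma}{\sqrt t},\sigma\right)=\frac c{\sqrt{t+1}},\qquad\text{attained at }\ \alpha=\frac c{\sigma(t+1)}.\tag{7}$$

**LEMMA A.1** *For deterministic gains $\alpha_t^j\in[0,1]$ define $r_t\ge0$ by $r_0=e_0$ and*

$$(r_{t+1}^j)^2=\big((1-\alpha_t^j)r_t^j+\alpha_t^j(\delta_t+\Gamma r_t)_j\big)^2+(\alpha_t^j)^2(\sigma_t+\Lambda r_t)_j^2.$$

*Then $\|v_t^j-v_*^j\|_2\le r_t^j$ on every admissible problem. Also $e_t\le r_t$, with equality for the gains of Theorem 2.1.*

*Proof.* Omitting the layer index,

$$v_{t+1}-v_*=\big[(1-\alpha_t)(v_t-v_*)+\alpha_t(m_t-v_*)\big]+\alpha_t\xi_t.$$

The bracket is $\mathcal F_t$-measurable, so it is orthogonal to $\xi_t$ in $L^2$. The first claim follows by induction from (1)–(3) and the triangle inequality. The second follows from the definition and monotonicity of $\Psi$. $\square$

This proves part 1 of Theorem 2.1. The lower bounds of Theorems 2.1 and 2.3 come from one construction.

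A *Gaussian model* for a layer is a family of centred, jointly Gaussian real variables

$$Y_t=V+B_t+\xi_t.$$

Here $V,\zeta_0,\zeta_1,\dots,\xi_0,\xi_1,\dots$ are independent, each $\xi_t$ has positive variance, and $B_t$ is a linear function of $V,\zeta_0,\dots,\zeta_t,\xi_0,\dots,\xi_{t-1}$. Put $\ell_t=\operatorname{Var}(V\mid Y_0,\dots,Y_{t-1})^{1/2}$, which is deterministic.

**LEMMA A.2** *Let $0<\theta<1$. Suppose that independent Gaussian models for the $N$ layers satisfy*

$$\|V^j\|_2\le\theta e_0^j,\qquad\|B_t^j\|_2\le\theta(\delta_t+\Gamma\ell_t)_j,\qquad\|\xi_t^j\|_2\le(\sigma_t+\theta\Lambda\ell_t)_j.$$

*Then for every learner, $T$ and $\eta>0$ there is an admissible problem on which, with probability at least $1-\eta$,*

$$\|x_t^j-v_*^j\|\ge\sqrt\theta\,\ell_t^j\quad\text{for all } j \text{ and all } t\le T.$$

*Proof.* Take $d$ independent copies of all the variables, multiply them by $d^{-1/2}$, and use them as coordinates in a fixed $d$-dimensional subspace of $H$. We keep the same letters for the resulting vectors. Their norms $\|\cdot\|_2$ are unchanged.

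In the *ideal run* the learner receives $Y_t$, whatever it submits. Given the seed and all responses before round $t$, the vector $V^j$ is Gaussian with covariance $(\ell_t^j)^2I_d/d$. Let $w$ be a point determined by this information. Project $V^j-w$ onto $d-1$ directions of the subspace that are orthogonal to its conditional mean. This shows that $\|V^j-w\|^2$ stochastically dominates $(\ell_t^j)^2\chi^2_{d-1}/d$.

By the law of large numbers and a finite union bound, for large $d$ the following event $\Omega_0$ has probability at least $1-\eta$: in the ideal run, for all $j$ and all $t\le T$,

$$\|V^j\|\le e_0^j,\qquad\|B_t^j\|\le\sqrt\theta\,(\delta_t+\Gamma\ell_t)_j,\qquad\min\{\|q_t^j-V^j\|,\|x_t^j-V^j\|\}\ge\sqrt\theta\,\ell_t^j.$$

Now fix the values of all the $V^j$ and $\zeta_t^j$, and define a problem whose only randomness is $(\xi_t)$. Let $\Pi_\rho$ be the projection onto the ball of radius $\rho$ about zero. Put $v_*^j=\Pi_{e_0^j}V^j$ and

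$$\rho_t^j=\delta_t^j+\sum_i\Gamma_{ji}\|q_t^i-v_*^i\|,\qquad\tilde\rho_t^j=\sigma_t^j+\sum_i\Lambda_{ji}\|q_t^i-v_*^i\|.$$

For $t<T$ the response is

$$F_t^j=v_*^j+\Pi_{\rho_t^j}B_t^j+\min\left\{1,\frac{\tilde\rho_t^j}{\|\xi_t^j\|_2}\right\}\xi_t^j,\tag{8}$$

and afterwards it is $v_*^j$. Let $\mathcal F_t$ be generated by the seed and $\xi_0,\dots,\xi_{t-1}$. The first two terms of (8) are $\mathcal F_t$-measurable. The last has conditional mean zero and conditional second moment at most $(\tilde\rho_t^j)^2$. By Minkowski's inequality the problem is admissible.

On $\Omega_0$, induction on $t$ shows that no truncation in (8) is active and that the run on this problem coincides with the ideal run. By Fubini's theorem, $\Omega_0$ has conditional probability at least $1-\eta$ for some fixed values of the $V^j$ and $\zeta_t^j$. $\square$

**LEMMA A.3** *Let $b_t\ge0$, $s_t>0$ and $e_0>0$ be scalars, and let $e_{t+1}=\Psi(e_t,b_t,s_t)$. There is a Gaussian model with $\|V\|_2=e_0$, $\|B_t\|_2\le b_t$, $\|\xi_t\|_2=s_t$ and $\ell_t=e_t$ for all $t$.*

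*Proof.* Write $e,b,s$ for the values at time $t$, and let $\alpha=\alpha(e,b,s)$. Choose $\lambda$ and $\tau$ as follows.

| Case | $\alpha$ | $\lambda$ | $\tau^2$ |
|---|---|---|---|
| $b\ge e$ | $0$ | $1$ | $0$ |
| $b<e$ and $b(e-b)\le s^2$ | $\dfrac{e(e-b)}{(e-b)^2+s^2}$ | $b/e$ | $0$ |
| $b(e-b)>s^2$ | $1$ | $(b^2+s^2)/e^2$ | $b^2-\lambda^2e^2$ |

In the last case $b^2+s^2<be$, so $\tau^2>0$. In all three cases $\lambda^2e^2+\tau^2\le b^2$, and

$$(1-\lambda)e^2=\alpha\big((1-\lambda)^2e^2+\tau^2+s^2\big),\tag{9}$$

$$(1-\alpha+\alpha\lambda)^2e^2+\alpha^2(\tau^2+s^2)=\Psi(e,b,s)^2.\tag{10}$$

Let the $\zeta_t$ be standard normal. Starting from $\hat V_0=0$, define

$$\varepsilon_t=V-\hat V_t,\qquad B_t=-\lambda\varepsilon_t+\tau\zeta_t,\qquad\hat V_{t+1}=(1-\alpha)\hat V_t+\alpha Y_t.$$

We claim that $\varepsilon_t$ has variance $e_t^2$ and is independent of $Y_0,\dots,Y_{t-1}$. This holds for $t=0$. Suppose it holds for $t$. Then

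$$J_t=Y_t-\hat V_t=(1-\lambda)\varepsilon_t+\tau\zeta_t+\xi_t\qquad\text{and}\qquad\varepsilon_{t+1}=\varepsilon_t-\alpha J_t$$

are uncorrelated with $Y_0,\dots,Y_{t-1}$. By (9) they are uncorrelated with each other. All variables are jointly Gaussian, so $\varepsilon_{t+1}$ is independent of $Y_0,\dots,Y_t$. Its variance is $e_{t+1}^2$ by (10).

The claim gives $\ell_t=e_t$ and $\|B_t\|_2^2=\lambda^2e^2+\tau^2\le b_t^2$. $\square$

*Proof of Theorem 2.1, part 2.* Fix $\theta<1$. Let $\tilde e_t,\tilde b_t,\tilde s_t$ be given by (5) for the data $\theta e_0$, $\theta\delta_t$, $\theta\Gamma$, $\theta\Lambda$ and $\sigma_t$. Lemma A.3, applied to each layer, gives models that satisfy the hypotheses of Lemma A.2 with $\ell_t=\tilde e_t$. By continuity of $\Psi$, we have $\sqrt\theta\,\tilde e_t\ge(1-\eta)e_t$ for all $t\le T$ once $\theta$ is close to one. $\square$

*Proof of Theorem 2.2.*

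*Part 1.* Let $e_\infty=\lim e_t$. If $\liminf\delta_t^j=0$, passing to the limit in (5) along a subsequence gives

$$e_\infty^j=\Psi\big(e_\infty^j,(\Gamma e_\infty)_j,(\sigma+\Lambda e_\infty)_j\big).$$

This forces $e_\infty^j\le(\Gamma e_\infty)_j$. If it holds for all $j$, then $e_\infty\le\Gamma^ke_\infty\to0$. The converse follows from $e_{t+1}^j\ge\min(e_t^j,\delta_t^j)$ and $e_t>0$.

*Part 3.* Let $r_t$ be the sequence of Lemma A.1 for the gains (6), and put

$$\mu_t=\max\left\{1,\ \max_j\frac{\sqrt t\,r_t^j}{c_j}\right\}.$$

Since $\kappa+\Gamma c=c-\sigma$, for large $t$ we have

$$(1-\alpha_t^j)r_t^j+\alpha_t^j(\delta_t+\Gamma r_t)_j\le\frac{\mu_tc_j\,(t+o(1))}{(t+1)\sqrt t},\qquad\alpha_t^j(\sigma_t+\Lambda r_t)_j\le\frac{c_j\,(1+o(1)\mu_t)}{t+1}.$$

The $o(1)$ terms do not depend on $\mu_t$. Hence, for each $\epsilon\in(0,1)$ and all large $t$,

$$\mu_{t+1}^2\le\frac{(t+\epsilon)\mu_t^2+1}{t+1},\qquad\text{that is,}\qquad\mu_{t+1}^2-\frac1{1-\epsilon}\le\frac{t+\epsilon}{t+1}\left(\mu_t^2-\frac1{1-\epsilon}\right).$$

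The product of the factors $(t+\epsilon)/(t+1)$ tends to zero, so $\limsup\mu_t^2\le1/(1-\epsilon)$. Thus $\mu_t\to1$. This proves the statement about (6), and also $\limsup\sqrt t\,e_t\le c$.

For the lower bound fix $\theta<1$. Choose $t_1\ge1$ such that $\sigma_t\ge\theta\sigma$ and $\delta_t\ge\theta\kappa/\sqrt t$ for $t\ge t_1$. Choose $t_0\ge\max_jc_j/\sigma_j$ so large that $e_{t_1}\ge\theta c/\sqrt{t_1+t_0}$. By (7) and monotonicity, $e_t\ge\theta c/\sqrt{t+t_0}$ for all $t\ge t_1$.

*Part 2.* Fix $\theta<1$ and put $g_t=\theta(I-\Gamma)^{-1}\kappa\,(t+t_0)^{-\beta}$. Choose $t_1\ge1$ with $\delta_t\ge\theta\kappa t^{-\beta}$ for $t\ge t_1$, and then $t_0\ge0$ with $e_{t_1}\ge g_{t_1}$. If $t\ge t_1$ and $e_t\ge g_t$, then $b_t\ge g_t$, so $e_{t+1}\ge\min(e_t,b_t)\ge g_{t+1}$. This proves the lower bound.

For the upper bound take $\kappa'>\kappa$ and a vector $\sigma'$ with $s_t\le\sigma'$ for all $t$. Put

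$$c^{(T)}=(I-\Gamma)^{-1}\big(\sigma'+T^{1/2-\beta}\kappa'\big),\qquad t_T=\Big\lceil\max_jc_j^{(T)}/\sigma_j'\Big\rceil.$$

Both $t_T$ and the components of $c^{(T)}$ have exact order $T^{1/2-\beta}$. So for large $T$ we have $t_T\le T$, $e_{t_T}\le e_0\le c^{(T)}/\sqrt{t_T}$, and $\delta_t\le T^{1/2-\beta}\kappa'/\sqrt t$ for $t_T\le t\le T$. By (7) and monotonicity, $e_T\le c^{(T)}/\sqrt T$. Multiply by $T^\beta$, let $T\to\infty$, and then let $\kappa'\to\kappa$.

*Part 4.* Let the $z_t$ be i.i.d. normal with variance one and unknown mean $u_*$, where $|u_*|\le R:=\min\{1,\min_je_0^j/c_j\}$. Let $u_0=0$, let $u_t$ be the mean of $z_0,\dots,z_{t-1}$, and put

$$F_t=\Gamma q_t+\kappa u_t+\sigma z_t.$$

This problem is admissible with $v_*=cu_*$. Any estimate $x_t^j$ yields an estimate $x_t^j/c_j$ of $u_*$ from $t$ observations. By the van Trees inequality (Gill and Levit, 1995), every such estimate has worst-case mean-square error at least $1/(t+\pi^2/R^2)$ over $[-R,R]$. $\square$

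For Theorem 2.3 we need some facts about averaging. Let $A$ be the $t\times t$ matrix with $(Ay)_s=(y_1+\dots+y_s)/s$. Put $S=I-A$, and let $a_k=(S^T)^k\mathbf 1$, where $\mathbf 1$ is the vector of ones. The matrices $A$ and $S$ are lower triangular, so polynomials in them act consistently for all $t$. All polynomials below have real coefficients.

Consider vectors $w=w^{(t)}\in\mathbf R^t$, with $t\to\infty$ along some sequence. We say that $w$ has *symbol* $g(\omega)=\sum_{k\ge0}g_k\omega^k$ if $\|w\|=\mathcal O(t^{-1/2})$ and $\langle w,a_k\rangle\to g_k$ for every $k$.

**LEMMA A.4**

1. *For every polynomial $p$, $\|p(S)\|\le\max_{|\omega|=1}|p(\omega)|$ and $p(S)\mathbf 1=p(0)\mathbf 1$.*

2. *For fixed $k,l$, the ratio $\langle a_k,a_l\rangle/t$ tends to $1$ if $k=l$ and to $0$ otherwise. If $g$ is a polynomial and $p=(1-\omega)g$, the last row of $p(S)$ has squared norm $(\mathcal M[|g|^2]+o(1))/t$.*

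3. *If $w$ has symbol $g$, then $\liminf t\|w\|^2\ge\sum_kg_k^2=\mathcal M[|g|^2]$, and $p(S^T)w$ has symbol $pg$ for every polynomial $p$. Setting a fixed number of coordinates of $w$ to zero does not change its symbol.*

*Proof.* Let $D=\operatorname{diag}(1,1/2,\dots,1/t)$. The $(r,s)$ entry of $AA^T$ is $1/\max(r,s)$, so $AA^T=A+A^T-D$. Therefore

$$SS^T=I-D,\qquad S\mathbf 1=0.$$

In particular $\|S\|\le1$. Part 1 now follows from von Neumann's inequality, which bounds the norm of a polynomial in a Hilbert space contraction by the maximum of the polynomial on the unit circle (von Neumann, 1951).

The same identities give

$$Sa_0=0,\qquad Sa_{k+1}=a_k-Da_k.\tag{11}$$

The absolute row sums of $S^T$ are at most $2+\log t$, so the entries of $a_k$ are bounded by $(2+\log t)^k$. By (11),

$$\langle a_0,a_{l+1}\rangle=0,\qquad\langle a_{k+1},a_{l+1}\rangle=\langle a_k,a_l\rangle-\langle Da_k,a_l\rangle=\langle a_k,a_l\rangle+o(t).$$

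Since $\|a_0\|^2=t$, the first assertion of part 2 follows. The last row of $p(S)=Ag(S)$ is $t^{-1}\sum_kg_ka_k^T$, which gives the second.

For part 3, apply Bessel's inequality to $\sqrt t\,w$ and finitely many of the asymptotically orthonormal vectors $a_k/\sqrt t$. This gives the lower bound. The entry bound on $a_k$ shows that $\langle w,Da_k\rangle\to0$, so by (11) the vector $S^Tw$ has symbol $\omega g$. Iteration and linearity give the claim for $p(S^T)w$. The entry bound also shows that a fixed number of coordinates contributes $o(1)$ to $\langle w,a_k\rangle$. $\square$

**LEMMA A.5** *Fix $\sigma>0$ and write $G=G(P,\sigma)$.*

1. *$G$ is continuous in $P$. The difference $\sqrt G-\sqrt P$ is non-increasing, equals $\sigma$ at $P=0$, and tends to $2\sigma/\pi$ as $P\to\infty$.*

2. *For every $\eta>0$ there is a polynomial $g$ with $g(0)=1$ and*
$$P\max_{|\omega|=1}|(1-\omega)g|^2+\sigma^2\mathcal M[|g|^2]\le G+\eta.$$

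3. *For every $\theta<1$ there is a polynomial $h$ with $\mathcal M[|h|^2]=P$ and*
$$\exp\mathcal M\big[\log(\sigma^2+|(1-\omega)h|^2)\big]\ge\theta G.$$

*Proof.* Put $W(\omega)=\max(\nu|1-\omega|^2,\sigma^2)$. This function is continuous, positive, and even in the angle. Since $\mathcal M[\log|1-\omega|]=0$, we have $G=\exp\mathcal M[\log W]$. Hence $G$ is continuous in $P$, and $G=\sigma^2$ at $P=0$.

For the rest of part 1 we may assume by scaling that $\sigma=1$. Write $\nu=1/(4\sin^2(y/2))$ with $0<y<\pi$, so that $n(e^{i\varphi})>\nu$ exactly when $|\varphi|<y$. Integration gives $P=\nu Q(y)$ and $G=\nu\exp L(y)$, where

$$Q(y)=1-\frac{y+\sin y}\pi,\qquad L(y)=\frac2\pi\int_0^y\log\frac{\sin(y/2)}{\sin(\varphi/2)}\,d\varphi.$$

From the definitions, $dP/d\nu=1-y/\pi$ and $d\log G/d\nu=(1-y/\pi)/\nu$. Thus

$$\frac{d\sqrt G}{d\sqrt P}=\frac{\sqrt{PG}}\nu=\sqrt{Q\exp L}.$$

We have $L'=(y/\pi)\cot(y/2)$ and $Q'=-(\sin y/\pi)\cot(y/2)$, so

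$$(Q\exp L)'=\frac{\exp L}\pi\,\cot(y/2)\,(yQ-\sin y)\le0,$$

because $yQ\le y(1-y/\pi)\le\sin y$ on $[0,\pi]$. Since $Q\exp L\to1$ as $y\to0$, we get $d\sqrt G/d\sqrt P\le1$.

As $y\to0$ we have $\sqrt\nu\sim1/y$, $L\sim2y/\pi$ and $1-Q\sim2y/\pi$. Therefore $\sqrt G-\sqrt P=\sqrt\nu\,(\exp(L/2)-\sqrt Q)\to2/\pi$.

Parts 2 and 3 use two classical facts (Grenander and Szegő, 1958). First, the Fejér means of a continuous, even, non-negative function are even non-negative trigonometric polynomials with the same mean, and they converge to it uniformly. Second, by the Fejér–Riesz theorem, each such polynomial that is not identically zero equals $|g|^2$ for a real polynomial $g$ with $g(0)^2=\exp\mathcal M[\log|g|^2]$.

Applied to $G/W$, these facts give polynomials with $|g|^2\to G/W$ uniformly and $g(0)^2\to1$. Divide them by $g(0)$. The left side in part 2 then tends to a limit that is at most

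$$G\left(\frac P\nu+\mathcal M\left[\frac{\sigma^2}W\right]\right)=G\,\mathcal M\big[(1-n/\nu)_++\min(1,n/\nu)\big]=G.$$

For part 3 apply the same facts to $(\nu-n)_+$, and use $\sigma^2+|1-\omega|^2(\nu-n)_+=W$. If $P=0$, take $h=0$. $\square$

*Proof of Theorem 2.3.*

*Upper bound.* For layer $j$ choose a polynomial $g$ with $g(0)=1$, and put $p=(1-\omega)g$. Let $x_0=0$ and $q_t=x_t$. Let $x_t^j$ be the last component of $p(S)(F_0^j,\dots,F_{t-1}^j)^T$. This is a fixed linear combination of repeated running averages.

Condition on the samples of the layers below $j$. The inputs of layer $j$ are then fixed, and its responses are independent with variances at most $\sigma_j^2$. Write $R_T^j=\sum_{t=1}^T\|x_t^j-v_*^j\|_2^2$ and split each term into squared bias and variance. Parts 1 and 2 of Lemma A.4 give, uniformly over independent chains,

$$R_T^j\le K_j^2\max_{|\omega|=1}|p|^2\,\big((e_0^{j-1})^2+R_T^{j-1}\big)+\big(\sigma_j^2\mathcal M[|g|^2]+o(1)\big)\log T.$$

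The first term is absent for $j=1$.

Suppose $R_T^{j-1}\le(\gamma+o(1))\log T$. Choosing $g$ by Lemma A.5(2) with $P=K_j^2\gamma$ gives

$$R_T^j\le\big(G(K_j^2\gamma,\sigma_j)+\eta+o(1)\big)\log T.$$

Induction on $j$ and continuity of $G$ prove the upper bound.

*Lower bound.* Fix $0<\theta<1$, and put $\gamma_0=0$ and $\gamma_j=\theta\,G(\theta^3K_j^2\gamma_{j-1},\sigma_j)$. We construct independent Gaussian models, layer by layer, with

$$\|V^j\|_2=\theta e_0^j,\qquad\|\xi_t^j\|_2=\sigma_j,\qquad\|B_t^j\|_2\le\theta K_j\ell_t^{j-1},\qquad\liminf_tt(\ell_t^j)^2\ge\gamma_j.\tag{12}$$

Take $h$ from Lemma A.5(3) for $P=\theta^3K_j^2\gamma_{j-1}$, and let $p=(1-\omega)h$. If $P=0$, put $B_t^j=0$ and $t_0=0$. Otherwise let the $\zeta_t$ be standard normal. For $t\ge t_0$ let $B_t^j$ be the last component of $p(S)(\zeta_0,\dots,\zeta_t)^T$, and for $t<t_0$ let $B_t^j=0$.

By Lemma A.4(2), $t\|B_t^j\|_2^2\to P$. When $P>0$, this limit is strictly smaller than $\theta^2K_j^2\gamma_{j-1}$. So the bound on $B_t^j$ in (12) holds if $t_0$ is large enough.

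In a Gaussian model the best estimate is linear. Hence

$$(\ell_t^j)^2=\min_{w\in\mathbf R^t}\Big\{(\theta e_0^j)^2(1-\langle w,\mathbf 1\rangle)^2+\|p(S^T)w'\|^2+\sigma_j^2\|w\|^2\Big\},$$

where $w'$ is $w$ with its first $t_0$ coordinates set to zero.

Take a subsequence along which $t(\ell_t^j)^2$ tends to its lower limit, which we may assume finite. The minimisers satisfy $\|w\|=\mathcal O(t^{-1/2})$ and $\langle w,\mathbf 1\rangle\to1$. Each $\langle w,a_k\rangle$ is bounded, so along a further subsequence $w$ has a symbol $g$ with $g(0)=1$. By Lemma A.4(3), $g$ belongs to the Hardy space $H^2$ and

$$\begin{aligned}
\liminf_tt(\ell_t^j)^2&\ge\mathcal M\big[(\sigma_j^2+|p|^2)|g|^2\big]\\
&\ge\exp\Big(\mathcal M\big[\log(\sigma_j^2+|p|^2)\big]+\mathcal M\big[\log|g|^2\big]\Big)\ \ge\ \gamma_j.
\end{aligned}$$

The second step is Jensen's inequality. The third uses the choice of $h$ and the bound $\mathcal M[\log|g|]\ge\log|g(0)|=0$, valid in $H^2$. This proves (12).

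Apply Lemma A.2 with $\delta_t=0$, $\Lambda=0$, $\Gamma_{j,j-1}=K_j$ and all other entries of $\Gamma$ zero. Here the $B_t^j$ do not depend on the $\xi$'s, so they become deterministic once the $\zeta$'s are fixed. The response (8) is then

$$F_t^j=v_*^j+\Pi_{K_j\|q_t^{j-1}-v_*^{j-1}\|}B_t^j+\xi_t^j.$$

This is an independent chain, and its maps are even globally $K_j$-Lipschitz. For every learner and every $T$, the worst-case cumulative error is therefore at least

$$(1-\eta)\,\theta\sum_{t=1}^T(\ell_t^N)^2\ge\big((1-\eta)\,\theta\gamma_N-o(1)\big)\log T.$$

Let $\eta\to0$ and $\theta\to1$. Then $\gamma_N\to C_N^2$, which proves the limit formula.

*Comparison of the constants.* Lemma A.5(1) gives

$$K_jC_{j-1}+\frac2\pi\sigma_j\le C_j\le K_jC_{j-1}+\sigma_j,$$

so $(2/\pi)c_N\le C_N\le c_N$ by induction. If $K_j=1$ for $j\ge2$ and $\sigma_j=\sigma$, then $C_j\to\infty$. By the same lemma $C_j-C_{j-1}\to2\sigma/\pi$, while $c_N=N\sigma$. $\square$

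## References

Brown, A., Halmos, P. R., and Shields, A. L. (1965). Cesàro operators. *Acta Sci. Math. (Szeged)*, 26:125–137.

Chandak, S. (2026). Concentration and mean-square bounds for contractive stochastic approximation: a unified elementary approach. arXiv:2607.17595.

Dvoretzky, A. (1956). On stochastic approximation. In *Proc. Third Berkeley Symp. Math. Statist. Probab.*, volume 1, pages 39–55.

Er, G. D., Trimpe, S., and Muehlebach, M. (2025). A systems-theoretic view on the convergence of algorithms under disturbances. arXiv:2512.17598.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79.

Grenander, U. and Szegő, G. (1958). *Toeplitz Forms and Their Applications*. University of California Press.

Huang, Y., Wu, Z., Ma, S., and Ling, Q. (2024). Single-timescale multi-sequence stochastic approximation without fixed point smoothness: theories and applications. arXiv:2410.13743.

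Michaels, R. (1995). Associative memory with uncorrelated inputs. *Neural Computation*, 8(2):256–259.

Moody, J. and Darken, C. (1989). Fast learning in networks of locally-tuned processing units. *Neural Computation*, 1:281–294.

Mou, W., Khamaru, K., Wainwright, M. J., Bartlett, P. L., and Jordan, M. I. (2022). Optimal variance-reduced stochastic approximation in Banach spaces. arXiv:2201.08518.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems of Information Transmission*, 16:120–133.

Polyak, B. T. and Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control and Optimization*, 30(4):838–855.

Sarkar, D. and Aggarwal, V. (2026). Nonlinear two-time-scale stochastic approximation: a sharp phase transition and how to beat it. arXiv:2606.14488.

Shannon, C. E. (1949). Communication in the presence of noise. *Proc. IRE*, 37:10–21.

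Shehu, Y. (2026). Adaptivity, anchoring, and the exact oracle complexity of stochastic fixed-point iterations. arXiv:2610.00295.

Shen, H. and Chen, T. (2022). A single-timescale analysis for stochastic approximation with multiple coupled sequences. arXiv:2206.10414.

Singh, S., Jaakkola, T., Littman, M. L., and Szepesvári, C. (2000). Convergence results for single-step on-policy reinforcement-learning algorithms. *Machine Learning*, 38:287–308.

Szepesvári, C. (1996). Synthesis of neural networks: the case of cascaded Hebbians. Technical Report TR-96-102, Research Group on Artificial Intelligence, Szeged.

Tsitsiklis, J. N. and Van Roy, B. (2001). Regression methods for pricing complex American-style options. *IEEE Trans. on Neural Networks*, 12(4):694–703.

Vastola, K. S. and Poor, H. V. (1984). Robust Wiener–Kolmogorov theory. *IEEE Trans. on Information Theory*, 30(2):316–327.

von Neumann, J. (1951). Eine Spektraltheorie für allgemeine Operatoren eines unitären Raumes. *Math. Nachr.*, 4:258–281.

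Zeng, S. and Doan, T. T. (2024). Accelerated multi-time-scale stochastic approximation: optimal complexity and applications in reinforcement learning and multi-agent games. arXiv:2409.07767.
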